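# FAST FIRST-ORDER METHODS WITH RANDOM SUBSPACE SEARCH: IGNORING LARGE HESSIAN EIGENVALUES WITH A FEW VECTORS OF MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a quadratic, conjugate gradients is insensitive to a few large eigenvalues, although it stores only a few vectors. We obtain both properties for unconstrained minimization of a general convex $C^2$ function on $\mathbb R^n$ with $L$-Lipschitz gradient. The eigenvectors of the Hessian may vary with the point, and no Lipschitz condition on the Hessian is needed. The method is FISTA with full backtracking, with the gradient step replaced by a search in a random subspace. Suppose that at every point at most $r$ Hessian eigenvalues exceed $\ell$, and that a minimizer lies within distance $R$ of the starting point. Then, with probability $0.99$, the method finds an $\epsilon$-optimal point with $\tilde O(r+r^{3/2}\sqrt{\ell R^2/\epsilon})$ oracle calls. It stores $O(1)$ vectors and $\tilde O(r^2)$ scalars in exact arithmetic. Here $L$ and $n$ enter only through logarithms. If the $j$-th eigenvalue is everywhere at most $Lj^{-\alpha}$ with $\alpha>2$, then $\tilde O(r)$ calls and the same storage suffice, where $r=\lceil(LR^2/\epsilon)^{1/\alpha}\rceil$. Up to logarithms, this matches a lower bound for deterministic methods with unlimited memory in high dimension.

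**Key words.** Convex programming, first-order method, backtracking, random subspace, effective dimension, limited memory, oracle complexity.

**1. Introduction.** We consider the problem

$$(P)\qquad \min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is convex and an oracle returns $f(x)$ and $\nabla f(x)$. Accelerated methods such as FISTA [3] solve it in $O(\sqrt{LR^2/\epsilon})$ iterations and store $O(1)$ vectors. Here $L$ is the Lipschitz constant of $\nabla f$ and $R$ bounds the distance to a minimizer.

The constant $L$ records the worst direction at the worst point. Scheinberg, Goldfarb and Bai [20] showed that full backtracking replaces it by an average of the local constants met by the iterates. One motivation was the smoothing of nonsmooth functions, where $L$ is huge although the curvature is mostly moderate. They left open how to turn their estimate into better a priori bounds. The obstacle is that the iterates may follow a narrow valley, where the local constant is large at every step. However, such a valley is often narrow in only a few directions. We ask whether a method with the memory of FISTA can ignore those directions.

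For quadratics it can. After $r+k$ steps, conjugate gradients has error $O(\lambda_{r+1}R^2/k^2)$, whatever the top $r$ eigenvalues are; see, e.g., [2]. The extensions known to us need further structure. Liu et al. [13] and Doikov, Stich and Jaggi [6] control the variation of the Hessian and store approximate leading eigenvectors. Doikov and Rodomanov [5] use a fixed curvature matrix. Kelner et al. [9] use little memory, but require $f$ to split over fixed orthogonal subspaces. Lin and Zhang [12] treat functions with finitely many unknown smooth pieces, and store at least one cut per relevant piece. In general, memory is a real constraint: for nonsmooth convex minimization to high accuracy, nearly optimal oracle complexity requires superlinear memory [14].

We assume only bounds on the eigenvalues $\lambda_1(x)\ge\lambda_2(x)\ge\cdots$ of $\nabla^2f(x)$, valid on all of $\mathbb R^n$. Let $\tau_r=\sup_x\sum_{j>r}\lambda_j(x)$. We keep the momentum and backtracking of [20], but move from the extrapolated point by an approximate proximal step in a random subspace. We prove the following bounds, each with high probability.

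- With an accurate search in a Gaussian subspace of dimension $O(r)$, and a sufficiently large initial prox parameter, the error after $t$ trials is $O(\tau_rR^2/(rt^2))$ once a logarithmic initial phase is over. The top $r$ eigenvalues do not appear at all (Theorem 3.4).
- If $\lambda_{r+1}(x)\le\ell$ everywhere, then for every $m\ge1$ the problem is solved with
$$\tilde O\Big(r+r\sqrt{(1+r/m)\,\ell R^2/\epsilon}\Big)$$
oracle calls, including those of the search, and storage $O(mn)+\tilde O(r^2)$ (Theorem 4.4).
- With storage $O(n)+\tilde O(r^2)$, it is also solved with $\tilde O(r+\sqrt{r\tau_rR^2/\epsilon})$ calls (Theorem 4.4). For spectra that decay like $j^{-\alpha}$ with $\alpha>2$, no deterministic method does better in high dimension by more than logarithmic factors, whatever its memory (Theorem 5.1).

The notation $\tilde O$ hides powers of $\log(2n)$ and $\log(2+LR^2/\epsilon)$. Storage is counted in real numbers, and in the last two results it includes the description of the random subspace. Arithmetic is exact, and auxiliary convex-concave problems in $\tilde O(r)$ variables are solved exactly. Unlike [20], we do not allow an additional nonsmooth term.

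The main new step is Lemma 2.4. It shows that the gradients relevant to a long proximal step lie in one cone of small Gaussian width, however the eigenvectors rotate. The search therefore needs only their projections onto a random subspace, and these are cheap to store.

Several ingredients are borrowed. The acceptance test is of the kind used by Nesterov [17] and by Monteiro and Svaiter [15]. Random subspaces have been used to recover dual solutions for low-rank data [23] and to remove large singular values in linear systems [4]. Larsen et al. [10] applied Gordon's theorem [7] to random subspaces that meet a sublevel set; see [1] for the underlying conic geometry. Our search is a regularized inscribed ellipsoid method [21], and related determinant potentials appear in [22, 11, 18].

Section 2 contains the geometric estimate. Section 3 analyzes the accelerated method, and Section 4 implements its search. Section 5 gives the lower bound.

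**2. Preliminary results.** All norms are Euclidean, and all logarithms are natural unless a base is shown. Eigenvalues whose index exceeds the dimension are zero.

ASSUMPTION 2.1. *The function $f$ is convex and $C^2$ on $\mathbb R^n$, and $\nabla^2f\preceq LI$. It has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.*

DEFINITION 2.2. *The effective dimension of $f$ at prox parameter $\mu>0$ is*

$$d(\mu):=\sup_x\sum_{j=1}^n\frac{\mu\lambda_j(x)}{1+\mu\lambda_j(x)}.$$

The function $d$ is nondecreasing, and

$$d(\mu)\le\min\{n,\ r+\mu\tau_r\}\qquad\text{for every }r.\tag{2.1}$$

EXAMPLE 2.3. *Let $c_1,\dots,c_r$ be convex and $C^2$, with $\nabla^2c_i\preceq\ell I$ and $\|\nabla c_i\|\le G$. The usual smoothing of $\max_ic_i$ is $f=\theta\log\sum_i e^{c_i/\theta}$. With probabilities $p_i\propto e^{c_i/\theta}$,*

$$\nabla^2f=\sum_ip_i\nabla^2c_i+\frac1\theta\sum_ip_i(\nabla c_i-\nabla f)(\nabla c_i-\nabla f)^\top .$$

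*Thus $L$ can be of order $G^2/\theta$, while $\lambda_{r+1}(x)\le\ell$ for all $x$ and $\theta$. The directions of large curvature move with $x$, and the Lipschitz constant of the Hessian can be of order $G^3/\theta^2$.*

**2.1. The gradients relevant to a proximal step.** Let

$$M_\nu(y):=\min_x\Big\{f(x)+\frac{\|x-y\|^2}{2\nu}\Big\}$$

be the Moreau envelope. If $p$ attains the minimum and $H=\nabla^2f(p)$, then

$$\nabla M_\nu(y)=(y-p)/\nu=\nabla f(p),\qquad \nabla^2M_\nu(y)=H(I+\nu H)^{-1}.$$

Hence the Laplacian of $M_\nu$ is at most $d(\nu)/\nu$. Let $\xi$ be a standard Gaussian vector. The heat equation gives

$$\mathbb E\,M_\nu(y+\sigma\xi)\le M_\nu(y)+\frac{\sigma^2d(\nu)}{2\nu}.\tag{2.2}$$

The Gaussian width of a set $T$ is $W(T):=\mathbb E\sup_{v\in T}\langle v,\xi\rangle$.

Fix $\nu>0$ and a point $y$ that is not a minimizer, and define

$$\psi(v):=\inf_x\{f(x)+\langle v,y-x\rangle\},\qquad K:=\{v:\psi(v)\ge M_\nu(y)\},\qquad v_*:=\nabla M_\nu(y)\ne0.$$

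The function $\psi$ is concave, so $K$ is convex. For all $x$ and $v$,

$$f(x)\ge\psi(v)+\langle v,x-y\rangle,\quad\text{with equality if }v=\nabla f(x).\tag{2.3}$$

Taking $x=p$ gives

$$\psi(v_*)=M_\nu(y)+\tfrac\nu2\|v_*\|^2.\tag{2.4}$$

In particular $v_*\in K$.

LEMMA 2.4. *If $D\ge1$ and $d(\nu)\le D$, then $0\notin K$, and $T:=\{v/\|v\|:v\in K\}$ satisfies $W(T)\le4\sqrt D$.*

*Proof.* Let $v\in K$. By (2.3) with $x=p$,

$$M_\nu(y)\le\psi(v)\le f(p)+\nu\langle v,v_*\rangle=M_\nu(y)-\tfrac\nu2\|v_*\|^2+\nu\langle v,v_*\rangle .$$

Therefore $\|v\|\ge\|v_*\|/2$.

Next, insert (2.3) into the definition of the envelope and minimize over $x$. For $v\in K$ this yields

$$M_\nu(y+\sigma\xi)\ge M_\nu(y)+\sigma\langle v,\xi\rangle-\tfrac\nu2\|v\|^2 .$$

Put $b=\frac32\|v_*\|$ and $K_b=\{v\in K:\|v\|\le b\}$. Take the supremum over $K_b$, take expectations, and apply (2.2) with $\sigma=\nu b/\sqrt D$. We obtain

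$$W(K_b)\le\frac{\sigma D}{2\nu}+\frac{\nu b^2}{2\sigma}=b\sqrt D .$$

Finally, for any $v\in K$ let $\theta=\|v_*\|/(2\|v\|)\in(0,1]$. By convexity, $v'=\theta v+(1-\theta)v_*$ belongs to $K_b$. Moreover,

$$\frac{v}{\|v\|}=\frac{2}{\|v_*\|}\big(v'-(1-\theta)v_*\big).$$

Consequently

$$W(T)\le\frac2{\|v_*\|}\Big(W(K_b)+\mathbb E\max\{0,-\langle v_*,\xi\rangle\}\Big)\le3\sqrt D+1\le4\sqrt D.\qquad\square$$

**2.2. Sketches.**

DEFINITION 2.5. *Let $1\le D\le n$ be an integer. A random $n\times s$ matrix $\Pi$ is a sketch of capacity $D$ if, for every fixed set $T$ of unit vectors with $W(T)\le4\sqrt D$, the following holds with probability at least $7/8$:*

$$\tfrac14\le\|\Pi^\top v\|^2\le2\quad\text{for all }v\in T,\qquad\text{and}\qquad\|\Pi\|^2\le n/D.\tag{2.5}$$

We use two published results, in which $T$ is any set of unit vectors.

- Gordon [7], combined with Gaussian concentration: let $G$ be a standard Gaussian $s\times n$ matrix. Each of the bounds
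$$\inf_{v\in T}\|Gv\|\ge\sqrt s-1-W(T)-t,\qquad\sup_{v\in T}\|Gv\|\le\sqrt s+W(T)+t$$
fails with probability at most $e^{-t^2/2}$.
- Oymak, Recht and Soltanolkotabi [19]: let $F$ be orthogonal with entries bounded by $\sqrt{2/n}$ in absolute value. Let $\Sigma$ be diagonal with independent random signs, and let $S$ sample $s$ rows independently and uniformly. Put $B=\sqrt{n/s}\,SF\Sigma$. There is an absolute constant $C$ such that, if $s\ge C(1+\eta)^2\log^4(2n)\max\{1,W(T)^2\}$, then $\sup_{v\in T}|\|Bv\|^2-1|\le\frac12$ with probability at least $1-2e^{-\eta}$.

LEMMA 2.6. *For each $D$ there is a sketch of capacity $D$ with $s\le289D$. There is also one with $s\le b_nD$, where $b_n=O(\log^4(2n))$, that can be stored and applied in $O(n)$ space.*

*Proof.* The identity matrix has every capacity, so we may assume that the stated bound on $s$ is at most $n$.

For the first claim take $s=289D$, $\Pi=G^\top/\sqrt s$ and $t=3$. Gordon's bounds give $9\sqrt D\le\|Gv\|\le24\sqrt D$ on $T$. Applied to the whole sphere, they give $\|G\|\le3\sqrt n$. These inequalities imply (2.5), and they fail with probability at most $3e^{-9/2}<1/8$.

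For the second claim take $\Pi=B^\top$, with $F$ the discrete cosine transform, $\eta=4$ and $s=b_nD$. The number $\|\Pi\|^2$ equals $n/s$ times the largest multiplicity of a sampled row. This multiplicity reaches $k=\lceil\log_2n\rceil+5$ with probability at most $n/k!\le1/16$. Choose the integer $b_n=O(\log^4(2n))$ to be at least $k$ and large enough for the cited result. Then (2.5) fails with probability at most $2e^{-4}+1/16<1/8$. □

**3. FISTA with backtracking and subspace search.** As in [20], the prox parameter may increase, and the extrapolated point is recomputed whenever the parameter changes.

ALGORITHM 3.1.

*FISTA-SUB*

*0. Choose a capacity $D$ and $\mu_0>0$. Set $x=z=x^0$, $A=0$ and $\mu=\mu_0$.*

*1. For each trial $t=1,2,\dots$ do*

(1) *Let $a>0$ solve $a^2=\mu(A+a)$, and set $y:=(Ax+az)/(A+a)$.*

(2) *Draw a fresh sketch $\Pi$ of capacity $D$. Search for an approximate minimizer $u\in\mathbb R^s$ of*

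$$P(u):=4\mu f(y+\Pi u)+\tfrac12\|u\|^2.\tag{3.1}$$

(3) *Set $x^+:=y+\Pi u$ and $v:=\nabla f(x^+)$. Test whether*

$$\langle v,y-x^+\rangle\ge\tfrac\mu2\|v\|^2.\tag{3.2}$$

(4) *If (3.2) holds, accept: set $x:=x^+$, $z:=z-av$, $A:=A+a$ and $\mu:=\min\{2\mu,\mu_0\}$. Otherwise set $\mu:=\mu/2$.*

We call the search *accurate* if, whenever $\|\Pi\|^2\le n/D$, its output satisfies

$$\|\nabla P(u)\|\le\tfrac12\|u\|.\tag{3.3}$$

The exact minimizer always satisfies (3.3). The first lemma is the analogue of the estimate in [20], and it holds whatever the search returns.

LEMMA 3.2. *Suppose that $k\ge1$ trials have been accepted, with prox parameters $\mu_1,\dots,\mu_k$. Then*

$$f(x)-f(x^*)\le\frac{2R^2}{(\sum_{i=1}^k\sqrt{\mu_i})^2}.$$

*Proof.* Consider an accepted trial, and write $A^+=A+a$ and $z^+=z-av$. By convexity, (3.2) and $a^2=\mu A^+$,

$$\begin{aligned}A^+f(x^+)-Af(x)-af(x^*)&\le\langle v,A^+x^+-Ax-ax^*\rangle\\&=A^+\langle v,x^+-y\rangle+a\langle v,z-x^*\rangle\\&\le-\tfrac{a^2}2\|v\|^2+a\langle v,z-x^*\rangle\\&=\tfrac12\|z-x^*\|^2-\tfrac12\|z^+-x^*\|^2 .\end{aligned}$$

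Summing over the accepted trials gives $A(f(x)-f(x^*))\le R^2/2$. Also $\sqrt{A^+}-\sqrt A\ge a/(2\sqrt{A^+})=\sqrt\mu/2$, which completes the proof. □

It remains to show that long steps are accepted. The gradient $v$ depends on $\Pi$, so it is not enough that $\Pi^\top$ nearly preserves the norm of each fixed vector. We show that $v$ lies in the set $K$, which does not depend on $\Pi$.

LEMMA 3.3. *Suppose that the search is accurate. Conditionally on the past, a trial with $d(8\mu)\le D$ is accepted with probability at least $7/8$.*

*Proof.* If $y$ minimizes $f$, then $0$ minimizes $P$, and $\|\nabla P(u)\|\ge\|u\|$ by strong convexity. In this case (3.3) forces $u=0$, so $v=0$ and (3.2) holds.

Otherwise define $\psi$, $K$, $v_*$ and $T$ as in Section 2.1, with $\nu=8\mu$. They are determined before $\Pi$ is drawn. By Lemma 2.4, the event (2.5) has probability at least $7/8$. Assume that it occurs.

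Put $q=4\mu\Pi^\top v$, so that $\nabla P(u)=q+u$. By (3.3), $\|q+u\|\le\|u\|/2\le\min\{\|q\|,\|u\|\}$. Squaring gives $-2\langle q,u\rangle\ge\max\{\|u\|^2,\|q\|^2\}$, that is,

$$\langle v,y-x^+\rangle\ge\frac{\max\{\|u\|^2,\|q\|^2\}}{8\mu}.\tag{3.4}$$

Using (2.3) twice, together with (3.4), (2.5) and (2.4), we get

$$\begin{aligned}\psi(v)=f(x^+)+\langle v,y-x^+\rangle&\ge\psi(v_*)+\langle\Pi^\top v_*,u\rangle+\frac{\|u\|^2}{8\mu}\\&\ge\psi(v_*)-2\mu\|\Pi^\top v_*\|^2\\&\ge\psi(v_*)-4\mu\|v_*\|^2=M_\nu(y).\end{aligned}$$

Thus $v\in K$, and (2.5) gives $\|\Pi^\top v\|^2\ge\|v\|^2/4$. By (3.4),

$$\langle v,y-x^+\rangle\ge2\mu\|\Pi^\top v\|^2\ge\tfrac\mu2\|v\|^2.\qquad\square$$

THEOREM 3.4. *Let Assumption 2.1 hold and let the search be accurate. Let $0<\mu_*\le\mu_0$ satisfy $d(8\mu_*)\le D$, and let $t\ge\max\{1,4\lceil\log_2(\mu_0/\mu_*)\rceil\}$. After $t$ trials of Algorithm 3.1, with probability at least $1-e^{-t/32}$,*

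$$f(x)-f(x^*)\le\frac{256R^2}{\mu_*t^2}.\tag{3.5}$$

*Proof.* Let $\bar\mu$ be the largest number of the form $2^{-j}\mu_0$, $j\ge0$, that does not exceed $\mu_*$. Then $\bar\mu>\mu_*/2$. Among the first $t$ trials, let $t_+$ be the number accepted with $\mu\ge\bar\mu$, and $t_-$ the number rejected with $\mu\le\bar\mu$.

Each of these trials increases $|\log_2(\mu/\bar\mu)|$ by at most one, and every other trial decreases it by one. Its initial value is at most $t/4$. Therefore $t-t_+-t_-\le t/4+t_++t_-$, or $t_+\ge3t/8-t_-$.

By Lemma 3.3, each trial contributes to $t_-$ with conditional probability at most $1/8$. The Azuma–Hoeffding inequality gives $t_-\le t/4$ with probability at least $1-e^{-t/32}$. Then $t_+\ge t/8$, and Lemma 3.2 gives (3.5). □

The algorithm does not need to know $\mu_*$. For example, let $D=\min\{2r,n\}$ and $\mu_0\ge r/(8\tau_r)$. By (2.1) we may take $\mu_*=r/(8\tau_r)$, and (3.5) becomes

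$$f(x)-f(x^*)\le\frac{2048\,\tau_rR^2}{r\,t^2}.$$

**4. Carrying out the search.** The function $P$ can still be very badly conditioned, and $s$ can be much larger than $r$. We need a search whose number of calls is nearly linear in the number of large eigenvalues. Until Section 4.1, $P$ is any $C^2$ function on $\mathbb R^s$ with

$$I\preceq\nabla^2P(u)\preceq\kappa I,\qquad\lambda_{r+1}(\nabla^2P(u))\le2\qquad\text{for all }u,\tag{4.1}$$

and $u^*$ is its minimizer.

For a finite family of vectors $(c_i)$ define

$$V((c_i)):=\max_{\omega\ge0}\Big\{\log\det\Big(I+\sum_i\omega_ic_ic_i^\top\Big)-\sum_i\omega_i\Big\}.$$

Let $\omega$ be a maximizer and $M=I+\sum_i\omega_ic_ic_i^\top$. The optimality conditions give

$$\omega_i=\omega_i\,c_i^\top M^{-1}c_i\le1.\tag{4.2}$$

By the Cauchy–Binet formula, $\det(I+\sum_ik_i\omega_ic_ic_i^\top)$ is a polynomial in the $k_i$ with nonnegative coefficients. Its logarithm is therefore convex in the variables $\log k_i$. By (4.2), the tangent inequality at $k_i=1$ reads

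$$\log\det\Big(I+\sum_ik_i\omega_ic_ic_i^\top\Big)\ge\log\det M+\sum_i\omega_i\log k_i\qquad(k_i>0).\tag{4.3}$$

Finally, $V$ is subadditive under partitions of the family, because $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$.

Set

$$N_0:=\lceil20(r+1)\log(1+\kappa^2)\rceil,\qquad N:=160^2N_0.\tag{4.4}$$

One stage of the search receives a center $c$ and a radius $\rho>0$ with $\|c-u^*\|\le\rho$. We replace $P(u)$ by $\sigma^{-2}P(c+\sigma u)$, where $\sigma^2=20\rho^2/N$. This preserves (4.1), so we describe the stage for $c=0$ and $\rho^2=N/20$.

ALGORITHM 4.1.

*SEARCH STAGE*

*1. For $j=0,\dots,N-1$ do*

(1) *Let $u_{j+1}$ minimize $\|u\|^2+V\big((g_i/S_i(u))_{i\le j}\big)$ over $\Omega_j:=\{u:S_i(u)>0,\ i\le j\}$.*

(2) *Evaluate $P(u_{j+1})$ and $g_{j+1}:=\nabla P(u_{j+1})$. If $g_{j+1}=0$, return $u_{j+1}$.*

(3) *Define $S_{j+1}(u):=\langle g_{j+1},u_{j+1}-u\rangle$.*

*2. Return a point $u_i$ with the least value of $P$.*

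In the analysis we may assume that no $g_i$ vanishes. Then $u^*\in\Omega_j$ for all $j$. The objective in (1) tends to infinity at infinity and at the boundary of $\Omega_j$, so its minimum is attained. Denote the minimum by $\Phi_j$, for $0\le j\le N$. Note that $\Phi_0=0$.

LEMMA 4.2. *For $0\le j<N$ we have $\Phi_{j+1}\ge\Phi_j+1/8$.*

*Proof.* Write

$$\mathcal L(u,\omega)=\|u\|^2+\log\det\Big(I+\sum_{i\le j}\omega_i\frac{g_ig_i^\top}{S_i(u)^2}\Big)-\sum_{i\le j}\omega_i .$$

This function is concave in $\omega$. It is convex in $u$, because the determinant is a nonnegative combination of products of the log-convex functions $S_i^{-2}$.

Let $u=u_{j+1}$ and $c_i=g_i/S_i(u)$. Apply the minimax theorem on the product of a small closed ball around $u$ with $[0,1]^j$, which contains all maximizers by (4.2). We obtain a maximizer $\omega$ with $\nabla_u\mathcal L(u,\omega)=0$. By (4.2), this equation says that $u=-\sum_i\omega_ic_i$.

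Let $u+h$ be any point of $\Omega_{j+1}$, and put $\delta_i=-\langle c_i,h\rangle$. Then $S_i(u+h)=(1+\delta_i)S_i(u)$, so $\delta_i>-1$. Also

$$\|u+h\|^2-\|u\|^2=\|h\|^2+2\sum_i\omega_i\delta_i.\tag{4.5}$$

Let $\gamma=e^{-2}$, and define

$$k_i=\frac1{(1+\delta_i)^2+\gamma\delta_i^2},\qquad\omega_i'=\omega_ik_i(1+\delta_i)^2 .$$

The matrix in $\mathcal L(u+h,\omega')$ is $M'=I+\sum_ik_i\omega_ic_ic_i^\top$. The function

$$\frac{e^{2\delta}-1-2\delta}{\delta^2}=4\int_0^1(1-\theta)e^{2\delta\theta}\,d\theta$$

is increasing and equals $1+\gamma$ at $\delta=-1$. Hence $\log k_i\ge-2\delta_i$. Moreover, $\omega_i-\omega_i'=\gamma\omega_ik_i\delta_i^2$. Combining these facts with (4.3) and (4.5), we obtain

$$\mathcal L(u+h,\omega')-\Phi_j\ge\|h\|^2+\gamma\sum_i\omega_ik_i\delta_i^2\ge\gamma Q,\qquad Q:=h^\top M'h .$$

For the new cut, $0<S_{j+1}(u+h)^2=\langle g_{j+1},h\rangle^2\le Q\,g_{j+1}^\top M'^{-1}g_{j+1}$. Giving this cut weight $\theta\ge0$ therefore adds at least $\log(1+\theta/Q)-\theta$.

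If $Q\ge1$, take $\theta=0$. The total gain is then at least $\gamma>1/8$. If $Q<1$, take $\theta=1-Q$. The total gain is then at least

$$(1+\gamma)Q-1-\log Q\ge\log(1+\gamma)>1/8.\qquad\square$$

The next lemma bounds the potential from above. Its proof compares a group of cuts, collected at different points, with the Hessian at a single point.

LEMMA 4.3. *If (4.1) holds and $\|u^*\|\le\rho$, then Algorithm 4.1 returns a point within distance $\rho/2$ of $u^*$.*

*Proof.* Let $\eta=\rho^2/8=N/160$. By strong convexity it suffices to show that $P(u_i)-P(u^*)\le\eta$ for some $i$. Suppose that this fails.

By Lemma 4.2 there is a first index $j\le N$ with $\Phi_j\ge N/8$. For $i\le j$ we have $\|u_i\|^2\le\Phi_{i-1}<N/8$. Hence $\|u_i-u^*\|\le\sqrt N$ and $\|g_i\|^2\le\kappa^2N$. Define

$$E_i(u):=\eta+P(u)-P(u_i)-\langle g_i,u-u_i\rangle\ge\eta .$$

Our supposition gives $E_i(u^*)\le S_i(u^*)$.

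Consider a group $J\subset\{1,\dots,j\}$ with $|J|\le N_0$. Let $\omega$ be a maximizer for $V_J:=V\big((g_i/S_i(u^*))_{i\in J}\big)$. Let $\bar u$ minimize $\sum_{i\in J}\omega_i\log E_i(u)$. Such a point exists because each $E_i$ is strongly convex. Then

$$\sum_{i\in J}\omega_i\log E_i(\bar u)\le\sum_{i\in J}\omega_i\log S_i(u^*).$$

Thus (4.3), with $k_i=S_i(u^*)^2/E_i(\bar u)^2$, gives

$$V_J\le\log\det(I+X),\qquad X:=\sum_{i\in J}\omega_i\frac{g_ig_i^\top}{E_i(\bar u)^2}.$$

Let $\bar g=\nabla P(\bar u)$. The second-order optimality condition at $\bar u$ is

$$Y:=\sum_{i\in J}\omega_i\frac{(g_i-\bar g)(g_i-\bar g)^\top}{E_i(\bar u)^2}\preceq\Big(\sum_{i\in J}\frac{\omega_i}{E_i(\bar u)}\Big)\nabla^2P(\bar u)\preceq\frac{N_0}\eta\nabla^2P(\bar u).$$

The matrix with columns $\sqrt{\omega_i}\,g_i/E_i(\bar u)$ differs from the matrix with columns $\sqrt{\omega_i}\,(g_i-\bar g)/E_i(\bar u)$ by a matrix of rank at most one. Interlacing of singular values and (4.1) give

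$$\lambda_{r+2}(X)\le\lambda_{r+1}(Y)\le2N_0/\eta=1/80 .$$

In addition, $X$ has rank at most $N_0$, and $\lambda_1(X)\le N_0\kappa^2N/\eta^2=\kappa^2$. Therefore

$$V_J\le(r+1)\log(1+\kappa^2)+N_0/80\le N_0/16 .$$

Partition $\{1,\dots,j\}$ into at most $N/N_0$ such groups. By subadditivity,

$$\Phi_j\le\|u^*\|^2+N/16\le N/20+N/16<N/8,$$

which contradicts the choice of $j$. □

The complete search returns $0$ if $\nabla P(0)=0$. Otherwise it starts from $c=0$ and $\rho=\|\nabla P(0)\|$, which lies between $\|u^*\|$ and $\kappa\|u^*\|$. It runs $\lceil\log_2(3\kappa^2)\rceil$ stages, recentering at the output and halving $\rho$ after each. By Lemma 4.3, the final point satisfies $\|u-u^*\|\le\|u^*\|/(3\kappa)$. Hence

$$\|\nabla P(u)\|\le\|u^*\|/3\le\|u\|/2,$$

which is (3.3).

The search makes $O(N\log(2\kappa))$ calls. A stage stores the vectors $g_i\in\mathbb R^s$, their Gram matrix, the numbers $\langle g_i,u_i\rangle$ and its best point. Each new point lies in the span of the $g_i$, so it is found from a convex-concave problem in at most $2N$ variables. The storage is $O(Ns+N^2)$. For any function of the form (3.1), the search is well defined and obeys these cost bounds even if (4.1) fails.

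**4.1. Total complexity.** One evaluation of $(P,\nabla P)$ costs one oracle call and $O(n)$ workspace. The full gradient can be discarded once it has been multiplied by $\Pi^\top$. When $s\approx n/N$, all the cuts of a stage together occupy the space of a single vector of $\mathbb R^n$.

THEOREM 4.4. *Let Assumption 2.1 hold, and let $1\le r\le n$ and $\epsilon>0$. In each case below, suppose that $L$, $R$ and the stated spectral bound are given. Then Algorithm 3.1, with the search above and suitable $D$ and $\mu_0$, returns $x$ with $f(x)-f(x^*)\le\epsilon$ with probability at least $0.99$, within the following costs.*

*(i) If $\lambda_{r+1}(x)\le\ell$ for all $x$, then for every $m\ge1$ it uses storage $O(mn)+\tilde O(r^2)$ and*

$$\tilde O\Big(r+r\sqrt{(1+r/m)\,\ell R^2/\epsilon}\Big)\quad\text{oracle calls.}$$

*(ii) If $\tau_r\le\tau$, it uses storage $O(n)+\tilde O(r^2)$ and*

$$\tilde O\Big(r+\sqrt{r\tau R^2/\epsilon}\Big)\quad\text{oracle calls.}$$

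*Proof.* Use the second sketch of Lemma 2.6, and put $\kappa=1+4nLR^2/\epsilon$. In both cases we choose $\mu_0\le R^2/\epsilon$ with $d(8\mu_0)\le D$. Then $I\preceq\nabla^2P\preceq\kappa I$ whenever $\|\Pi\|^2\le n/D$. If the search is accurate, Theorem 3.4 with $\mu_*=\mu_0$ shows that

$$t=150+\big\lceil16R/\sqrt{\mu_0\epsilon}\,\big\rceil$$

trials suffice.

(i) Let $N=\tilde O(r)$ be given by (4.4), and set

$$D=\min\Big\{n,\ \max\Big\{2r,\Big\lfloor\frac{mn}{b_nN}\Big\rfloor\Big\}\Big\},\qquad\mu_0=\min\Big\{\frac D{16n\ell},\frac{R^2}\epsilon\Big\}.$$

If $D=n$, then $d(8\mu_0)\le D$ trivially. Otherwise $D\ge2r$, and $d(8\mu_0)\le r+8\mu_0n\ell\le D$. When $\|\Pi\|^2\le n/D$,

$$\lambda_{r+1}(\nabla^2P)\le1+4\mu_0\ell\|\Pi\|^2\le5/4 .$$

Hence (4.1) holds and the search is accurate. Since $n/D\le1+2b_nN/m$, we have $t=\tilde O(1+\sqrt{(1+r/m)\ell R^2/\epsilon})$. Each trial makes $\tilde O(r)$ calls. The storage is $O(n+Ns+N^2)$, and $Ns\le Nb_nD\le mn+2rb_nN$.

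(ii) Set $D=\min\{2r,n\}$ and $\mu_0=\min\{r/(8\tau),R^2/\epsilon\}$. Then $d(8\mu_0)\le D$ by (2.1), and $s=\tilde O(r)$. Run the search with $s$ in place of $r$ in (4.4). The second condition in (4.1) is then vacuous, so the search is accurate. Each trial makes $\tilde O(r)$ calls, the storage is $O(n)+\tilde O(r^2)$, and $t=O(1+\sqrt{\tau R^2/(r\epsilon)})$. □

In Example 2.3, part (i) with $m=1$ depends only logarithmically on the smoothing parameter $\theta$. The method sees only $f$ and $\nabla f$, not the functions $c_i$.

COROLLARY 4.5. *Let Assumption 2.1 hold, and let $\lambda_j(x)\le Lj^{-\alpha}$ for all $j$ and $x$, where $\alpha>2$. Put $r=\lceil(LR^2/\epsilon)^{1/\alpha}\rceil$. Given $L$, $R$ and $\alpha$, an $\epsilon$-optimal point is found with probability at least $0.99$ using $\tilde O(r)$ oracle calls and storage $O(n)+\tilde O(r^2)$.*

*Proof.* We have $\tau_r\le Lr^{1-\alpha}$, so $r\tau_rR^2/\epsilon\le r^2$. Apply Theorem 4.4(ii). If $r>n$, apply it with $n$ in place of $r$ and use $\tau_n=0$. □

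**5. Comparison with methods of unlimited memory.** To assess these bounds we give a lower bound for deterministic methods. It uses the resisting oracle of Nemirovski and Yudin [16] for a maximum of affine functions, which we smooth as Guzmán and Nemirovski [8] do for their classes. Here the smoothing width of a piece grows with the distance between its offset and the current level. This makes the spectrum decay like $j^{-2}$.

THEOREM 5.1. *Let $\Lambda_1\ge\Lambda_2\ge\dots>0$, $k\ge1$, $N=k+1$ and $n\ge2N$. For every deterministic method that makes $k$ oracle calls, there is a function satisfying Assumption 2.1 with $L=\Lambda_1$, and with $\lambda_j(x)\le\Lambda_j$ for all $j$ and $x$, on which the output $\hat x$ satisfies*

$$f(\hat x)-f(x^*)\ge\frac{R^2\min_{j\le N}j^2\Lambda_j}{26280\,(2+\log N)\,N^2}.$$

*Proof.* Assume $x^0=0$, and let $q=2+\log N$.

*Construction.* Let $h$ vanish on $(-\infty,-1]$, with $h'(u)=2\sin^q(\pi(1+u)/2)$ on $[-1,0]$ and $h'=2$ on $[0,\infty)$. Then $h$ is convex and $C^2$, and

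$$h''\le\pi q\,(h'/2)^{1-1/q},\qquad E(u):=h(u)-uh'(u)=\int_{-\infty}^u(-\theta)h''(\theta)\,d\theta\in[0,h'(u)].$$

Let $w(\sigma)=\frac14\sqrt{1+\sigma^2}$. For $\zeta\in\mathbb R^N$ and $t\in\mathbb R$ put

$$w_i=w(t+i),\qquad u_i=\frac{\zeta_i-t-i}{w_i},\qquad p_i=h'(u_i),$$

$$\Psi(\zeta,t)=t+\sum_{i=1}^Nw_ih(u_i),\qquad\varphi(\zeta)=\min_t\Psi(\zeta,t).$$

The perspective $(\zeta,w)\mapsto wh(\zeta/w)$ is convex, and it is nondecreasing in $w$ because $E\ge0$. Since $w(\cdot)$ is convex, $\Psi$ is jointly convex. We have

$$\partial_t\Psi=1-\sum_i\big(p_i-w_i'E(u_i)\big),\qquad|w_i'|\le\tfrac14 .$$

This derivative equals $1$ for large $t$ and is negative for very negative $t$. So the minimum is attained, $\varphi$ is convex, and $0<\sum_ip_i\le4/3$ at a minimizer. In particular some $u_i$ lies in $(-1,0)$ there, so

$$\partial_t^2\Psi=\sum_i\big(h''(u_i)(1+u_iw_i')^2/w_i+w_i''E(u_i)\big)>0 .$$

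By the implicit function theorem, $\varphi$ is $C^2$, with

$$\nabla\varphi=(p_i),\qquad\nabla^2\varphi\preceq\operatorname{diag}\big(h''(u_i)/w_i\big).$$

*The spectrum.* Fix $j\le N$. Fewer than $j/2$ indices have $p_i>8/(3j)$. At most $j/2$ indices have $w_i<j/32$: there are none if $j\le8$, and at most $j/4+1$ otherwise. Since $j^{1/q}\le e$,

$$\lambda_j(\nabla^2\varphi)\le\pi q\Big(\frac4{3j}\Big)^{1-1/q}\frac{32}j\le\frac{365q}{j^2}.$$

Let $\chi$ vanish on $(-\infty,-2N]$, with $\chi'(t)=\sin^2(\pi(t+2N)/(2N))$ on $[-2N,-N]$ and $\chi'=1$ afterwards. Then $\chi(-N)=N/2$, and $\chi\circ\varphi$ is convex and $C^2$. Its Hessian is $\chi'\nabla^2\varphi$ plus a term of rank at most one and norm at most $2$. By interlacing, its $j$-th eigenvalue is at most $1460q/j^2$.

Let $\Lambda=\min_{j\le N}j^2\Lambda_j$ and $\beta=R/(3N^{3/2})$. For an $n\times N$ matrix $U$ with orthonormal columns $U_i$, define

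$$f(x)=\frac{\Lambda\beta^2}{1460q}\,\chi\big(\varphi(U^\top x/\beta)\big).$$

This function has the required spectrum. At $\zeta=(-3N,\dots,-3N)$ and $t=-2N$, every $u_i$ is at most $-1$, so $\varphi(\zeta)\le-2N$. Thus $f$ attains its minimum value $0$ at a point of norm $R$.

*The resisting oracle.* Suppose that $\zeta_i=0$ for all $i\ge m$. At the minimizing $t$ we have $p_m<2$, so $u_m<0$ and $t>-m$. It follows that $\varphi(\zeta)>-N$. For $i>m$ we have $t+i>1$, hence $u_i<-1$ and $p_i=0$.

Let $x_1,\dots,x_k$ be the queries, and let $x_N=\hat x$. When $x_m$ is announced, choose a unit vector $U_m$ orthogonal to $x_1,\dots,x_m$ and to $U_1,\dots,U_{m-1}$. This is possible because $n\ge2N$. By the preceding paragraph, $f(x_m)$ and $\nabla f(x_m)$ do not depend on the columns chosen later. All answers are therefore consistent with the final function. At the output,

$$f(\hat x)\ge\frac{\Lambda\beta^2}{1460q}\cdot\frac N2=\frac{\Lambda R^2}{26280\,qN^2}.\qquad\square$$

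For $\Lambda_j=Lj^{-\alpha}$ with $\alpha>2$, the lower bound is of order $LR^2/(N^\alpha\log N)$. This matches Corollary 4.5 up to logarithms.

Now take $\Lambda_j=L$ for $j\le r$ and $\Lambda_j=\ell$ for $j>r$, with $L\ge r^2\ell$. Up to logarithms, deterministic methods need at least of order $r\sqrt{\ell R^2/\epsilon}$ calls in high dimension. For $\epsilon$ below a small constant multiple of $\ell R^2$, Theorem 4.4(i) exceeds this by a factor $\tilde O(\sqrt{1+r/m})$.

**6. Conclusion.** Full backtracking bounds the error in terms of the accepted prox parameters. We have shown that, with a search in a random subspace, these parameters are large a priori: a step is accepted with constant probability as soon as the capacity of the subspace exceeds the effective dimension at that step size. For smooth unconstrained convex problems, $r$ large Hessian eigenvalues can therefore be ignored, up to logarithms and a factor polynomial in $r$, with $O(1)$ vectors and $\tilde O(r^2)$ scalars of memory.

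Some questions remain. We do not know whether the factor $\sqrt{1+r/m}$ is necessary, and Theorem 5.1 does not cover randomized methods. The search may query points far from $x^0$, which is why the spectral bounds are assumed globally. The constants are large, and we make no claim about practical performance or finite precision. The extension to composite objectives with the same storage is open.
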